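\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\cmark}{\ding{52}}
\newcommand{\xmark}{\ding{56}}
\newcommand{\dmon}{\textsc{DMoN}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\modu}{\mathcal{Q}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\pP}{\mathbb{P}}

\title{Consistent Graph Clustering with One Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
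\maketitle

\begin{abstract}
Deep Modularity Networks (\dmon) cluster a graph by optimizing modularity together with a penalty on unbalanced clusters. The main theorem about this objective states that it is weakly and strongly consistent under a balanced degree-corrected block model. Its proof rests on a general theory that first localizes the optimum and then expands the objective around the planted partition. Does the theorem need that theory?

We show that it does not. An exact factorization of the modularity gap lets us compare the planted partition with every competitor, near or far, in the same way. A union bound over the competitors then shows that the fraction of misclassified nodes is exponentially small in the average degree, which gives both forms of consistency at once. The only outside tools are the law of large numbers and Bernstein's inequality.
\end{abstract}

\section{Introduction}\label{sec:introduction}

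Graph neural networks can be trained to cluster a graph without any labels, provided that the loss rewards the right partitions. \citet{tsitsulin2023} proposed such a loss, \dmon, which combines the modularity of \citet{newman2004} with a \emph{collapse regularizer}. Their main theorem (Theorem~2 of that paper) concerns a degree-corrected stochastic block model (DC-SBM) with $n$ nodes, classes of equal size, and average degree of order $\lambda$. It says that the optimal labeling misclassifies $o(n)$ nodes if $\lambda\to\infty$, and no node at all if $\lambda/\log n\to\infty$.

The published proof is a reduction to two results of \citet{zhao2012}: their general consistency theorem (Theorem~4.1), whose regularity conditions are left to the reader, and their analysis of population modularity (the proof of Theorem~3.1). Almost all of the work lies in those results. In this paper we prove the theorem from the definitions. We contribute:

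\begin{itemize}
\item A complete and elementary proof, made of three short lemmas and a geometric series. It needs no uniform convergence step, no localization of the optimum, and no Taylor expansion.
\item A single error bound, $ne^{-\kappa\lambda}$, that contains both consistency claims. It also shows that $\lambda\ge\kappa^{-1}\log n$ is already enough for strong consistency.
\end{itemize}

\section{Related Work}\label{sec:related}

Our argument draws on two lines of research, compared in Table~\ref{tbl:related}.

\begin{table}[t]
\centering\small
\caption{Recovery proofs for block models. ``One stage'' means that weak and strong consistency are read off the same estimate.}\label{tbl:related}
\begin{tabular}{lccccc}
\toprule
\emph{proof} & Modularity & Collapse term & Degree corr. & Strong & One stage\\
\midrule
\citet{bickel2009} & \cmark & \xmark & \xmark & \cmark & \xmark\\
\citet{zhao2012} & \cmark & \xmark & \cmark & \cmark & \xmark\\
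\citet{zhang2016} & \xmark & \xmark & \xmark & \cmark & \cmark\\
\citet{tsitsulin2023} & \cmark & \cmark & \cmark & \cmark & \xmark\\
\citet{bhamidi2026} & \cmark & \xmark & \xmark & \xmark & --\\
\midrule
This paper & \cmark & \cmark & \cmark & \cmark & \cmark\\
\bottomrule
\end{tabular}
\end{table}

\spara{Consistency of modularity} is due to \citet{bickel2009} and was extended to the DC-SBM by \citet{zhao2012}; an error in both proofs was repaired by \citet{bickel2015}. These proofs cover a broad class of objectives and have three steps. The objective is shown to be uniformly close to its population version. Uniqueness of the population optimum then gives weak consistency. Finally, a local expansion with a finer concentration bound removes the remaining errors. We keep two of their observations: the population modularity matrix has the right sign on every pair of nodes, and relabeling few nodes perturbs the edge counts by a quantity of small variance.

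More recently, \citet{bhamidi2026} showed that nearly optimal partitions are close to the planted one in the symmetric block model, by solving a quadratic program over confusion matrices. \citet{chen2018} analyzed a convex relaxation of modularity under the DC-SBM. Neither work treats the \dmon{} objective.

\spara{Exponential error rates} were obtained for likelihood-type estimators by \citet{zhang2016} and, with degree correction, by \citet{gao2018}. Our plan is theirs: bound the probability that one labeling with $t$ errors beats the truth, and sum over labelings. The objective of \citet{zhang2016} is affine in the adjacency matrix, so a Chernoff bound applies to it directly. Modularity is not affine, because its null model is estimated from the same graph. The step we add is the factorization~\eqref{eq:factor}, which handles this dependence for all $t$ simultaneously.

\spara{Distances between partitions} enter when misclassified nodes are compared with misclassified pairs. Such comparisons appear in \citet{meila2012} and in Lemma~5.3 of \citet{zhang2016}. We prove the one we need by exchanging the names of two clusters, a device also used by \citet{gao2018}.

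\section{Preliminaries}\label{sec:preliminaries}

We recall the objective, the random graph model, and the meaning of consistency.

\subsection{The Clustering Objective}

Fix $k\ge2$. A \emph{labeling} $(c_1,\dots,c_n)\in\{1,\dots,k\}^n$ is identified with its one-hot matrix $\mC\in\{0,1\}^{n\times k}$; clusters may be empty. For a symmetric $n\times n$ matrix $\mW$ with $\one^\top\mW\one>0$, the modularity matrix and the modularity are
\[
\mB(\mW)=\mW-\frac{\mW\one\one^\top\mW}{\one^\top\mW\one},
\qquad
\modu(\mC;\mW)=\frac{\tr(\mC^\top\mB(\mW)\mC)}{\one^\top\mW\one}.
\]
We set $\modu=0$ for the empty graph. The \dmon{} loss on a graph with adjacency matrix $\mA$ is
\[
\loss(\mC;\mA)=-\modu(\mC;\mA)+\reg(\mC),
\qquad
\reg(\mC)=\frac{\sqrt k}{n}\,\lVert\mC^\top\one\rVert-1,
\]
where $\lVert\cdot\rVert$ is the Euclidean norm. An \emph{optimal} labeling is one that minimizes $\loss(\,\cdot\,;\mA)$ over all $k^n$ labelings.

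\subsection{The Degree-Corrected Block Model}\label{ssec:model}

We use the DC-SBM of \citet{karrer2011} in the form given by \citet{zhao2012}. The pairs $(y_i,\theta_i)$ of classes and degree parameters are independent samples from a fixed, finitely supported law $\Pi$ on $\{1,\dots,k\}\times[x_{\min},x_{\max}]$, where $x_{\min}>0$.\footnote{\citet{tsitsulin2023} write that the degree parameters are nonnegative, but positivity has to be understood. If $\theta_i$ is independent of $y_i$ and vanishes with positive probability, then a positive fraction of the nodes have classes independent of the graph, and no method is even weakly consistent.}
Given these pairs, the entries $\mA_{ij}=\mA_{ji}$, $i\le j$, are independent Bernoulli variables with means
\[
\mM_{ij}=\rho\,\theta_i\theta_jP_{y_iy_j},\qquad \rho=\lambda/n .
\]
Here $P$ is a fixed symmetric nonnegative $k\times k$ matrix, and $\lambda=\lambda_n$ satisfies $K\rho\le1$, where $K=x_{\max}^2\max_{a,b}P_{ab}$. One may also forbid self-loops by setting $\mM_{ii}=0$; the proof covers both conventions.

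Let $w_a=\mathbb{E}[\theta_1 1(y_1=a)]$, $h=Pw$, $P_0=w^\top Pw$, and $G=P-hh^\top/P_0$. The theorem has two hypotheses:
\begin{align}
&\pP[y_1=a]=1/k\quad\text{for all }a,\label{eq:balance}\\
&P_0>0,\quad G_{aa}>0,\quad G_{ab}<0\quad\text{for all }a\ne b.\label{eq:sign}
\end{align}
The first says that the classes of the model have equal size. The second is the hypothesis of Theorem~3.1 of \citet{zhao2012}, which \citet{tsitsulin2023} assume. It is stated there for the matrix $\tilde{\mathcal E}_{ab}=w_aw_bG_{ab}/P_0$, whose entries have the same signs as those of $G$.

\subsection{Consistency and Concentration}

Let $\mY$ be the one-hot matrix of the true classes. The error of a labeling is
\[
\err(\mC)=\min_{\tau}\#\{i:\tau(c_i)\ne y_i\}=\tfrac12\min_\mu\lVert\mC\mu-\mY\rVert_F^2,
\]
where $\tau$ ranges over permutations and $\mu$ over permutation matrices. The loss is \emph{strongly consistent} if, with probability tending to one, every optimal labeling has error $0$. It is \emph{weakly consistent} if, for each fixed $\epsilon>0$, the same holds with error less than $\epsilon n$.

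Call $\mC$ \emph{aligned} if the identity permutation attains the minimum above. Renaming clusters changes none of $\modu$, $\reg$ and $\err$, so it suffices to consider aligned labelings.

We use Bernstein's inequality in its standard form \citep[Chapter~2]{boucheron2013}. If $X$ is a sum of independent centered variables, each bounded by $b$ in absolute value, and $\operatorname{Var}X\le V$, then for $x>0$
\begin{equation}\label{eq:bernstein}
\pP[\,|X|>x\,]\le2\exp\Big(-\frac{x^2}{2V+2bx/3}\Big).
\end{equation}

\section{Method}\label{sec:method}

We compare the truth with one aligned labeling $\mC$ that has $t=\err(\mC)\ge1$ errors. Write
\[
\Delta(\mW)=\modu(\mY;\mW)-\modu(\mC;\mW).
\]
For a constant $\delta>0$, we prove three facts:
\begin{enumerate}
\item On the mean graph $\mM$, the truth leads in modularity by at least $3\delta t/n$.
\item The regularizer takes back at most $\delta t/n$ of this lead.
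\item Passing from $\mM$ to $\mA$ takes back at most $\delta t/n$, except with probability exponentially small in $\lambda t$.
\end{enumerate}

We first condition on the latent variables. Regard the pairs $(y_i,\theta_i)$ as the initial terms of one infinite sequence. By the strong law of large numbers and~\eqref{eq:balance}, almost surely
\begin{equation}\label{eq:lln}
\frac{n_a}{n}\to\frac1k
\quad\text{and}\quad
\frac1n\sum_{i\le n:\,y_i=a}\theta_i\to w_a
\qquad\text{for every }a,
\end{equation}
where $n_a$ is the size of class $a$. We fix a sequence satisfying~\eqref{eq:lln}, so that only the edges are random. Constants will depend only on $\Pi$ and $P$. The threshold in ``for large $n$'' may depend on the fixed sequence, but never on $\mC$.

\subsection{Modularity of the mean graph}

By~\eqref{eq:lln}, we have $(\mM\one)_i/\lambda=\theta_ih_{y_i}+o(1)$ uniformly in $i$, and $\one^\top\mM\one/(\lambda n)\to P_0$. The diagonal of $\mM$ contributes only $O(1/n)$ to these ratios. Hence
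\begin{equation}\label{eq:entries}
\mB(\mM)_{ij}=\rho\,\big(\theta_i\theta_jG_{y_iy_j}+o(1)\big)\qquad\text{uniformly over }i\ne j.
\end{equation}
So $\mC$ pays for every pair that it wrongly joins or separates, and we only need to count those pairs.

\begin{lemma}\label{lem:signal}
There is a constant $\delta>0$ such that $\Delta(\mM)\ge3\delta t/n$ for large $n$.
\end{lemma}

\begin{proof}
Let $D$ be the set of ordered pairs $(i,j)$ for which exactly one of $y_i=y_j$ and $c_i=c_j$ holds; it contains no pair $(i,i)$. Put $\eta=\frac12x_{\min}^2\min_{a,b}|G_{ab}|$. By~\eqref{eq:sign} and~\eqref{eq:entries}, for large $n$,
\begin{equation}\label{eq:pairs}
(\one^\top\mM\one)\,\Delta(\mM)=\sum_{i,j}\mB(\mM)_{ij}\big(1(y_i=y_j)-1(c_i=c_j)\big)\ge\eta\rho|D|.
\end{equation}

Let $N_{ab}=\#\{j:y_j=a,\ c_j=b\}$, and take a misclassified node $i$, with $y_i=a\ne b=c_i$. Exchanging the cluster names $a$ and $b$ cannot improve an aligned labeling, so $N_{aa}+N_{bb}\ge N_{ab}+N_{ba}\ge N_{ab}$. Now $(i,j)\in D$ for each of the $N_{aa}+N_{bb}$ nodes $j$ with $y_j=c_j\in\{a,b\}$. Also $(i,j)\in D$ for each of the $n_a-N_{ab}$ nodes $j$ with $y_j=a$ and $c_j\ne b$. The number of $j$ with $(i,j)\in D$ is therefore at least
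\[
\max(N_{ab},\,n_a-N_{ab})\ge n_a/2\ge n/(4k)
\]
for large $n$. Thus $|D|\ge tn/(4k)$. Since $\one^\top\mM\one\le K\rho n^2$, the claim follows from~\eqref{eq:pairs} with $3\delta=\eta/(4kK)$.
\end{proof}

\subsection{Collapse regularization}

The true classes need not be exactly balanced, so a competitor can have a smaller penalty than the truth. However, its gain per misclassified node is negligible.

\begin{lemma}\label{lem:collapse}
For large $n$, we have $\reg(\mY)-\reg(\mC)\le\delta t/n$.
\end{lemma}

\begin{proof}
Let $p=\mY^\top\one/n$ and $q=\mC^\top\one/n$. By Cauchy--Schwarz, $\lVert q\rVert\ge p^\top q/\lVert p\rVert$ and $\lVert p\rVert\ge1/\sqrt k$. Therefore
\[
\reg(\mY)-\reg(\mC)\le\frac{\sqrt k}{\lVert p\rVert}\,p^\top(p-q)
=\frac{\sqrt k}{n\lVert p\rVert}\sum_i(p_{y_i}-p_{c_i})
\le\frac{kt}{n}\max_{a,b}|p_a-p_b|.
\]
The maximum tends to $0$ by~\eqref{eq:lln}.
\end{proof}

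\subsection{Modularity of the random graph}

The gap $\Delta$ is a difference of two values of one quadratic form. It factors like a difference of squares, and one factor vanishes outside the $t$ misclassified nodes.

\begin{lemma}\label{lem:noise}
There is a constant $\kappa>0$ such that, for large $n$,
\[
\pP\big[\,|\Delta(\mA)-\Delta(\mM)|>\delta t/n\,\big]\le(6k+2)\,e^{-2\kappa\lambda t}.
\]
\end{lemma}

\begin{proof}
Let $u_r$ and $v_r$ be the $r$-th columns of $\mY-\mC$ and $(\mY+\mC)/2$. For symmetric $\mB$ we have $\tr(\mY^\top\mB\mY)-\tr(\mC^\top\mB\mC)=2\sum_ru_r^\top\mB v_r$. Taking $\mB=\mB(\mW)$ gives the identity
\begin{equation}\label{eq:factor}
\frac nt\,\Delta(\mW)=2\sum_{r=1}^k\Big(\frac{\alpha_r}{\sigma}-\frac{\beta_r\gamma_r}{\sigma^2}\Big),
\end{equation}
where
\[
\alpha_r=\frac{u_r^\top\mW v_r}{\lambda t},\qquad
\beta_r=\frac{u_r^\top\mW\one}{\lambda t},\qquad
\gamma_r=\frac{v_r^\top\mW\one}{\lambda n},\qquad
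\sigma=\frac{\one^\top\mW\one}{\lambda n}.
\]
Each of these $3k+1$ statistics has the form $f^\top\mW g/(\lambda s)$, where $s\in\{t,n\}$, the vectors $f,g$ lie in $[-1,1]^n$, and $f$ has at most $s$ nonzero entries.

The rows of $\mM$ sum to at most $K\lambda$. So at $\mW=\mM$ all the statistics lie in $[-K,K]$, and $\sigma\ge P_0/2$ for large $n$. The right side of~\eqref{eq:factor} is a fixed function of the statistics, the same for all $n$ and $\mC$. It is Lipschitz on the box where they lie in $[-K-1,K+1]$ and $\sigma\ge P_0/4$. Hence there is a constant $0<\varepsilon\le\min(1,P_0/4)$ such that $|\Delta(\mA)-\Delta(\mM)|\le\delta t/n$ whenever replacing $\mM$ by $\mA$ moves each statistic by at most $\varepsilon$.

For one statistic, write $f^\top(\mA-\mM)g=\sum_{i\le j}\omega_{ij}(\mA_{ij}-\mM_{ij})$. Here $|\omega_{ij}|\le2$, and $\omega_{ij}=0$ unless $i$ or $j$ is in the support of $f$. The sum thus has at most $sn$ nonzero terms, which are independent, and its variance is at most $4K\rho\,sn=4K\lambda s$. By~\eqref{eq:bernstein},
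\[
\pP\big[\,|f^\top(\mA-\mM)g|>\varepsilon\lambda s\,\big]\le2\exp\Big(-\frac{\varepsilon^2\lambda s}{8K+2}\Big).
\]
Since $s\ge t$, adding these $3k+1$ bounds proves the lemma with $2\kappa=\varepsilon^2/(8K+2)$.
\end{proof}

\subsection{Consistency}

It remains to sum over the competitors. The last sentence of the following theorem is Theorem~2 of \citet{tsitsulin2023}.

\begin{theorem}\label{thm:main}
Consider a DC-SBM satisfying~\eqref{eq:balance} and~\eqref{eq:sign}. There is a constant $\kappa=\kappa(\Pi,P)>0$ such that, if $\lambda\to\infty$, then with probability tending to one every optimal labeling $\hat\mC$ satisfies
\[
\err(\hat\mC)<ne^{-\kappa\lambda}.
\]
In particular, the \dmon{} loss is weakly consistent if $\lambda\to\infty$, and strongly consistent if $\lambda/\log n\to\infty$.
\end{theorem}

\begin{proof}
Let $n$ be large and let $\mC$ be aligned with $t\ge1$ errors. By Lemmas~\ref{lem:signal}--\ref{lem:noise}, except with probability at most $(6k+2)e^{-2\kappa\lambda t}$,
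\[
\loss(\mC;\mA)-\loss(\mY;\mA)=\Delta(\mA)-\big(\reg(\mY)-\reg(\mC)\big)\ge(3\delta-\delta-\delta)\,t/n>0,
\]
and then $\mC$ is not optimal. There are at most $\binom ntk^t\le(ekn/t)^t$ aligned labelings with $t$ errors. For $t\ge ne^{-\kappa\lambda}$ this number is at most $(ek\,e^{\kappa\lambda})^t$. Hence
\[
\pP\big[\text{some optimal labeling has at least }ne^{-\kappa\lambda}\text{ errors}\big]
\le(6k+2)\sum_{t\ge1}\big(ek\,e^{-\kappa\lambda}\big)^t\longrightarrow0.
\]
This holds, with the same $\kappa$, conditionally on almost every latent sequence. By bounded convergence it holds unconditionally.

Weak consistency follows because $e^{-\kappa\lambda}\to0$. If $\lambda\ge\kappa^{-1}\log n$, which is eventually true when $\lambda/\log n\to\infty$, then the integer $\err(\hat\mC)$ is less than $1$ and so equals $0$.
\end{proof}

The sampling of the latent variables was used only through~\eqref{eq:lln}. The theorem therefore also holds for deterministic classes and degree parameters in $[x_{\min},x_{\max}]$ that satisfy~\eqref{eq:lln}. This includes models whose classes have exactly equal sizes.

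\section{Conclusion}\label{sec:conclusion}

We gave a direct proof that the \dmon{} objective is consistent. Once the factor $t/n$ is pulled out of the modularity gap, what remains is one fixed function of $3k+1$ normalized edge counts, and the same estimate rules out near and distant competitors. Like the original theorem, the result concerns global optima over hard labelings. It does not address whether gradient descent on soft assignments reaches them.

\begin{thebibliography}{99}

\bibitem[Bhamidi et~al.(2026)]{bhamidi2026}
Shankar Bhamidi, David Gamarnik, Remco van~der Hofstad, Nelly Litvak, Pawe{\l} Pra{\l}at, Fiona Skerman, and Yasmin Tousinejad.
\newblock The stochastic block model has the overlap graph property for modularity.
\newblock \emph{arXiv:2605.10911}, 2026.

\bibitem[Bickel and Chen(2009)]{bickel2009}
Peter~J. Bickel and Aiyou Chen.
\newblock A nonparametric view of network models and Newman--Girvan and other modularities.
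\newblock \emph{Proceedings of the National Academy of Sciences}, 106(50):21068--21073, 2009.

\bibitem[Bickel et~al.(2015)]{bickel2015}
Peter~J. Bickel, Aiyou Chen, Yunpeng Zhao, Elizaveta Levina, and Ji~Zhu.
\newblock Correction to the proof of consistency of community detection.
\newblock \emph{The Annals of Statistics}, 43(1):462--466, 2015.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem[Chen et~al.(2018)]{chen2018}
Yudong Chen, Xiaodong Li, and Jiaming Xu.
\newblock Convexified modularity maximization for degree-corrected stochastic block models.
\newblock \emph{The Annals of Statistics}, 46, 2018. arXiv:1512.08425.

\bibitem[Gao et~al.(2018)]{gao2018}
Chao Gao, Zongming Ma, Anderson~Y. Zhang, and Harrison~H. Zhou.
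\newblock Community detection in degree-corrected block models.
\newblock \emph{The Annals of Statistics}, 46, 2018. arXiv:1607.06993.

\bibitem[Karrer and Newman(2011)]{karrer2011}
Brian Karrer and Mark E.~J. Newman.
\newblock Stochastic blockmodels and community structure in networks.
\newblock \emph{Physical Review E}, 83(1):016107, 2011.

\bibitem[Meil\u{a}(2012)]{meila2012}
Marina Meil\u{a}.
\newblock Local equivalences of distances between clusterings---a geometric perspective.
\newblock \emph{Machine Learning}, 86, 2012.

\bibitem[Newman and Girvan(2004)]{newman2004}
Mark E.~J. Newman and Michelle Girvan.
\newblock Finding and evaluating community structure in networks.
\newblock \emph{Physical Review E}, 69(2):026113, 2004.

\bibitem[Tsitsulin et~al.(2023)]{tsitsulin2023}
Anton Tsitsulin, John Palowitch, Bryan Perozzi, and Emmanuel M\"uller.
\newblock Graph clustering with graph neural networks.
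\newblock \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2006.16904.

\bibitem[Zhang and Zhou(2016)]{zhang2016}
Anderson~Y. Zhang and Harrison~H. Zhou.
\newblock Minimax rates of community detection in stochastic block models.
\newblock \emph{The Annals of Statistics}, 44, 2016. arXiv:1507.05313.

\bibitem[Zhao et~al.(2012)]{zhao2012}
Yunpeng Zhao, Elizaveta Levina, and Ji~Zhu.
\newblock Consistency of community detection in networks under degree-corrected stochastic block models.
\newblock \emph{The Annals of Statistics}, 40(4):2266--2292, 2012.

\end{thebibliography}
\end{document}
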